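# A Fibonacci Law for the Budget of Learning Predictive Lower Bounds on Time-to-Unsafe-Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-to-unsafe-sampling counts the generations that a large language model (LLM) produces on a prompt, up to its first unsafe response. Existing methods calibrate a lower predictive bound (LPB) on this time under a sampling budget, starting from a trained model. We determine, up to polylogarithmic factors, the minimax budget needed to *learn* the bound.

The learner knows the prompt distribution, has a finite class of predictors of log-size $d$, and collects censored runs in $r$ rounds. Generations within a run may be arbitrarily dependent. The goal is to come within $\alpha\varepsilon$, in level-$\alpha$ pinball risk on the log scale, of every predictor $h$ in the class with $\mathbb P(h(X)\ge t)\le(\mu/t)^a$, where $0<a\le1$. We show that

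$$
\widetilde O\Big(\frac{\mu d}{\alpha}\,\varepsilon^{-\beta}\Big)\ \text{generations suffice, with}\quad
\beta=\max\Big\{2,\ \frac1a+\frac1{F_1+\dots+F_r}\Big\},
$$

where $F_k$ is the $k$-th Fibonacci polynomial evaluated at $1/a$. This budget is also necessary in the worst case when $\alpha\le1/4$, $\mu\ge2$ and $d\gtrsim\log(1/\varepsilon)$. One algorithm attains it without knowing $\mu$ or $a$ and without a correctly specified model. Its randomized output is an LPB with finite-sample coverage. In particular, the exponent $2$ is attainable in one round only for $a=1$, and in two rounds exactly when $a\ge(\sqrt5-1)/2$.

## 1 Introduction

A prompt that an LLM answers safely a hundred times may still produce a harmful answer on the next attempt. Davidov et al. (2026) measure this risk by the time-to-unsafe-sampling $T$, the index of the first unsafe generation. Given a trained quantile model, they show how to spend a limited number of generations to calibrate it into an LPB $\hat L$ with $\mathbb P(T\ge\hat L(X))\ge1-\alpha$.

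Calibration makes the bound valid, but the trained model decides whether it is informative. Training can also be expensive: their experiments use 500 generations for every training prompt. Their paper closes by asking how the training budget should be allocated. Later work on dynamic allocation also sets this budget aside (Feldman and Romano, 2026).

The training problem is circular. During calibration, the model tells us which prompts need long runs, so we can sample those prompts separately. During training, this is the information we are trying to learn. The difficulty is greatest when the horizons are heavy-tailed, so that a small, unknown set of prompts needs very long runs. Per-prompt success probabilities under repeated sampling have been observed to spread over many orders of magnitude (Schaeffer et al., 2025).

A natural remedy is to collect data in rounds, using each round to direct the next. We quantify what every additional round is worth. Our contributions are the following.

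1. **An algorithm that trains and calibrates under one budget** (Theorem 4.1). For any finite class and known prompt distribution, it returns a valid randomized LPB that competes with every member of the class. The price of competing with $h$ depends on the tail of $h$, with no assumption on $T$.
2. **Lower bounds that match for every number of rounds** (Theorem 4.2). They hold for sufficiently large classes, even under correct specification, and use dependence between generations. Together with the algorithm, they identify the minimax exponent.
3. **A square-root law for training** (Section 4). With $O(\log\log B)$ rounds and budget $B$, it suffices to take $B=\widetilde O\big(d\,(\mathbb E\sqrt h)^2/(\alpha\varepsilon^2)\big)$. The same functional $(\mathbb E\sqrt h)^2$ governs the optimized calibration of a known $h$.
4. **An obstruction to selecting a single model** (Proposition 4.3). Under misspecification, a learner that must return a member of the class cannot improve on the one-round exponent, however many rounds it uses.

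## 2 Problem Setup

**Runs and rounds.** Prompts follow a distribution $P_X$ on $\mathcal X$. A *run* on a prompt $x$ with censoring time $C\in\mathbb N$ draws a fresh $T\in\{1,2,\dots,\infty\}$ from the law of $T\mid X=x$. It reveals $\min(T,C)$ and $\mathbb I\{T\le C\}$, and costs $\min(T,C)$ generations. The conditional law is unrestricted, so generations within a run may be dependent.

An *$r$-round learner* submits a finite list of runs in each of $r$ rounds. Each list may depend on earlier outcomes and on the learner's own randomness. We treat prompts as free, and formalize this by letting the learner know $P_X$. The learner is also given $\alpha\in(0,1)$ and a finite class $\mathcal H$ of predictors $h:\mathcal X\to[1,\infty)$.

The output $\hat L$ may depend on independent uniform variables attached to the test prompt. We regard these variables as extra coordinates of $X$, which do not affect $T$.

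**Accuracy.** We use the pinball loss of Koenker and Bassett (1978) on the log scale, dropping a term that does not involve the predictor:

$$
\mathcal R(h)=\mathbb E\big[(\log h(X)-\log T)_+-\alpha\log h(X)\big].
$$

If $h^\star$ is a conditional $\alpha$-quantile of $T$ with $\mathbb E\log h^\star<\infty$, then

$$
\mathcal R(h)-\mathcal R(h^\star)=\mathbb E\left|\int_{h^\star(X)}^{h(X)}\big(\mathbb P(T<t\mid X)-\alpha\big)\frac{dt}t\right|. \tag{1}
$$

The risk thus charges, prompt by prompt, both undercoverage and conservativeness. Its natural unit is $\alpha$, so we write the target excess risk as $\alpha\varepsilon$.

**Tails.** For $a\in(0,1]$, define

$$
\|h\|_a=\sup_{t>0}\ t\,\mathbb P(h(X)\ge t)^{1/a}.
$$

This quantity is nondecreasing in $a$ and satisfies $1\le\|h\|_a\le(\mathbb Eh^a)^{1/a}$.

**The exponent.** Let $F_0=0$, $F_1=1$ and $F_{k+1}=F_k/a+F_{k-1}$. Let $S_k=F_1+\dots+F_k$, with $S_0=S_{-1}=0$. Summing the recursion gives

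$$
F_{k+1}+F_k=S_k/a+1\qquad(k\ge0). \tag{2}
$$

We define $\beta_r(a)=\max\{2,\ 1/a+1/S_r\}$.

## 3 Related Work

**Calibration under a budget.** Building on conformalized survival analysis (Candès et al., 2023; Gui et al., 2024), Davidov et al. (2026) run each calibration prompt up to its predicted horizon $f(x)$ with a chosen probability. When no probability is truncated at one, their optimal choice is proportional to $f(x)^{-1/2}$. By their variance formula for constant conditional miscoverage, relative error $\varepsilon$ then costs about $(\mathbb E\sqrt f)^2/(\alpha\varepsilon^2)$ generations.

Feldman and Romano (2026) let censoring respond to the unfolding conversation, and Lotan et al. (2026) calibrate upper bounds online. These guarantees concern the coverage of a supplied model. They do not bound the cost of learning an accurate one.

**Learning from censored data.** Classical censored quantile regression takes the censoring as given (Powell, 1986). Hüttel et al. (2024) and Parsaee et al. (2025) propose Bayesian acquisition rules for censored outcomes, and the latter also pay for additional follow-up. We know of no earlier minimax rate for learning a class of quantile predictors when follow-up time is purchased in rounds. Trade-offs between rounds and accuracy are known for batched bandits (Perchet et al., 2016; Gao et al., 2019), with different exponents.

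**Borrowed tools.** Our screening lemma adapts defensive forecasting (Vovk et al., 2005) and the sleeping-experts approach to multi-group learning (Blum and Lykouris, 2020; Tosh and Hsu, 2022). Fitting by a lower confidence bound follows Swaminathan and Joachims (2015). The lower bounds use Assouad's method and a hidden-prefix argument in the spirit of pointer chasing (Nisan and Wigderson, 1993). The new ingredients are the allocation rule, the swap argument that handles misspecification, and the matching recursions.

## 4 The Minimax Training Budget

**Theorem 4.1 (Validity and accuracy).** *Fix $\alpha,\delta\in(0,1)$, integers $r,B\ge1$ and a finite class $\mathcal H$. Put $d=1+\log(|\mathcal H|/\delta)$ and $\Lambda=r+2+\lceil\log B\rceil$. Algorithm 1 uses at most $r$ rounds, and its censoring times always sum to at most $B$. For every law of $T\mid X$, with probability at least $1-\delta$ over the data $\mathcal D$, both of the following hold.*

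*(i) $\mathbb P\big(T_{\rm test}\ge\hat L(X_{\rm test})\mid\mathcal D\big)\ge1-\alpha$.*

*(ii) Simultaneously for all $a\in(0,1]$ and $h\in\mathcal H$ with $\|h\|_a\,d\le\alpha B$,*

$$
\mathcal R(\hat L)\le\mathcal R(h)+\frac{c\,\Lambda^{14}}{a^2}\;\alpha\left(\frac{\|h\|_a\,d}{\alpha B}\right)^{1/\beta_r(a)},
$$

*where $c$ is an absolute constant.*

On the failure event the excess risk is $O(\Lambda/a)$, so taking $\delta$ of order $1/B$ also gives a bound in expectation.

For the lower bounds, fix $a\in(0,1]$, $\alpha\in(0,1/4]$, $\mu\ge2$, and integers $q\ge1$ and $d\ge q+1$. Let $\varepsilon=2^{-q}$. A *problem* consists of a distribution on finitely many prompts, a class $\mathcal H$ with $|\mathcal H|\le2^d$ and $\max_{h\in\mathcal H}\|h\|_a\le\mu$, and a finite family of laws of $T\mid X$. It is *well specified* if, under each law, some $h\in\mathcal H$ is a conditional $\alpha$-quantile.

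A learner *solves the problem with budget $B$* if, under each law, its expected cost is at most $B$ and

$$
\mathbb E\,\mathcal R(\hat L)-\min_{h\in\mathcal H}\mathcal R(h)<\alpha\varepsilon/100 .
$$

No coverage requirement is imposed. Below, $c_a>0$ depends only on $a$.

**Theorem 4.2 (Lower bounds).**

*(i) There is a well-specified problem for which any learner, with any number of rounds, needs*

$$
B\ge c_a\,\frac{\mu d}{\alpha}\,\varepsilon^{-\max\{2,1/a\}}.
$$

*(ii) For each $r$, there is a well-specified problem for which any $r$-round learner needs*

$$
B\ge \frac{c_a}{r\log_2(1/\varepsilon)}\,\frac{\mu d}{\alpha}\,\varepsilon^{-\beta_r(a)}.
$$

Theorems 4.1 and 4.2 match in $\mu$, $d$, $\alpha$ and $\varepsilon$, up to powers of $r+\log B$. The table shows some values of $\beta_r(a)$.

| Tail index | 1 round | 2 rounds | 3 rounds | 4 rounds | Unlimited |
|---|---|---|---|---|---|
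| $a=1$ | 2 | 2 | 2 | 2 | 2 |
| $a=2/3$ | 5/2 | 2 | 2 | 2 | 2 |
| $a=1/2$ | 3 | 7/3 | 17/8 | 41/20 | 2 |
| $a=1/3$ | 4 | 13/4 | 43/14 | 142/47 | 3 |

**How many rounds are needed?** We have $\beta_1(a)=1+1/a$, and $\beta_2(a)=2$ exactly when $a^2+a\ge1$. For $a>1/2$, a number of rounds depending only on $a$ attains the exponent $2$.

For $a\le1/2$, no fixed number of rounds attains the exponent $1/a$. The overhead is $\varepsilon^{-1/S_r}$, and $S_r$ grows geometrically. Hence, when $\log B=O(\log(1/\varepsilon))$, order $\log\log(1/\varepsilon)$ rounds are necessary and sufficient to come within polylogarithmic factors of the fully adaptive budget.

**The square-root law.** Take $a=1/2$, so that $S_r\ge2^{r-1}$ and $\|h\|_{1/2}\le(\mathbb E\sqrt h)^2$. With $r=O(\log\log B)$ rounds we can make $S_r\ge\log B$. Theorem 4.1 then gives

$$
\mathcal R(\hat L)-\mathcal R(h)\le\widetilde O\Big(\mathbb E\sqrt{h(X)}\cdot\sqrt{\alpha d/B}\Big).
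$$

Up to logarithms, learning therefore costs at most $d$ times the calibration budget recalled in Section 3, although the learner does not know which prompts are expensive.

The output of our algorithm is assembled from several members of $\mathcal H$. Leaving the class is necessary.

**Proposition 4.3 (Selecting one model).** *There is a misspecified problem for which any learner with output in $\mathcal H$, using any number of rounds, needs*

$$
B\ge\frac{c_a}{\log_2(1/\varepsilon)}\,\frac{\mu d}{\alpha}\,\varepsilon^{-1-1/a}.
$$

All proofs are in Appendix A.

## 5 The Budget-Allocation Mechanism

### 5.1 Warm-up: where the recursion comes from

This subsection is intuition only, and ignores $\mu$, $d$ and $\alpha$. A set of mass $\varepsilon$ may have horizon $\varepsilon^{-1/a}$. A static design that does not know this set must run about $1/\varepsilon$ prompts to that horizon before it hits the set once. This gives the exponent $1+1/a$.

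Now suppose the safer prompts form hidden sets $E_1\supset E_2\supset\cdots$ of masses $w_k=\varepsilon^{x_k}$. Suppose also that $E_{k+1}$ differs from the rest of $E_k$ only at time $w_k^{-1/a}$. A learner that has located $E_{k-1}$ needs about $w_k^{-1/a}w_{k-1}/w_{k+1}$ generations to skip ahead to $E_{k+1}$ in one round. Making every skip equally expensive gives

$$
x_k/a-x_{k-1}+x_{k+1}=\beta .
$$

Read backwards, the increments of $(x_k)$ then obey the Fibonacci recursion.

This suggests giving a full share of the budget to any small set of prompts that looked unsafe in one round and safe in the next. Our algorithm does so at every depth and every signal strength.

### 5.2 Building blocks

Write $Z_s=1-\mathbb I\{T<e^s\}/\alpha$, which is nonincreasing in the *level* $s$. The *gain* of a predictor is

$$
\Gamma(h)=-\mathcal R(h)/\alpha=\mathbb E\int_0^{\log h(X)}Z_w\,dw .
$$

We cut the log-time axis into unit *slabs* $[j,j+1)$. For $u:\mathcal X\to[0,1]$, set

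$$
\nu_s(u)=\mathbb E[u(X)Z_s],\qquad
\Gamma_j(u)=\mathbb E\int_j^{j+u(X)}Z_w\,dw,\qquad
u_{h,j}=\min\{1,(\log h-j)_+\}.
$$

Each $\Gamma_j$ is additive over functions with disjoint supports, and $\Gamma(h)=\sum_{j\ge0}\Gamma_j(u_{h,j})$. Monotonicity of $Z$ gives

$$
\nu_{j+1}(u)\le\Gamma_j(u)\le\nu_s(u)\le\mathbb Eu\quad(s\le j),
\qquad
\Gamma\big(e^{\sum_ju_j}\big)\ge\sum_j\Gamma_j(u_j). \tag{3}
$$

The last inequality holds because stacking the intervals $[j,j+u_j]$ from zero moves each of them to the left.

In the next two lemmas, $G$ is a set of positive mass and $v>0$ is a *precision*. We draw $n$ prompts from $P_X(\cdot\mid G)$ and run each with censoring time $\lfloor e^s\rfloor$. The finite family $\Phi$ is fixed in advance, and

$$
n\ge\frac{64\,\mathbb P(G)}{\alpha v}\log\frac{4|\Phi|^2}{\delta'}. \tag{4}
$$

**Lemma 5.1 (Screening).** *Let $\theta\in(0,1]$, and let $\Phi$ consist of tests $\varphi:\mathcal X\to[0,1]$. From the sample one can split $G$, using one new uniform coordinate, into a rejected set $R$ and a kept set $A$. With probability at least $1-\delta'$, every $\varphi\in\Phi$ satisfies*

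$$
\nu_s(\varphi\mathbb I_R)\le\theta\,\mathbb E[\varphi\mathbb I_R]+\frac v\theta,
\qquad
\nu_s(\varphi\mathbb I_A)\ge\frac\theta4\,\mathbb E[\varphi\mathbb I_A]-\frac v\theta .
$$

**Lemma 5.2 (Upper confidence bounds).** *Let $\Phi$ consist of $[0,1]$-valued functions of a censored run that vanish for prompts outside $G$. For $\varphi\in\Phi$, let $g=\mathbb E\varphi/\alpha$, let $\hat g$ be $\mathbb P(G)/\alpha$ times the sample mean of $\varphi$, and let $g^+=(\sqrt{\hat g}+\sqrt v)^2$. With probability at least $1-\delta'$, for every $\varphi\in\Phi$,*

$$
g\le g^+\le(\sqrt g+2\sqrt v)^2 .
$$

### 5.3 The proposed allocation

Let $c_0\ge1$ be a sufficiently large absolute constant. With $d$ and $\Lambda$ as in Theorem 4.1, set

$$
J=\Big\lfloor\log\frac{\alpha B}{2c_0d\Lambda^{14}}\Big\rfloor,\qquad V(z,s)=e^{s-z-J}.
$$

After round $k$, every prompt has a *priority* $z_k(x)\in\{0,\dots,J\}$, with $z_0\equiv0$. The *groups* of round $k$ are the sets $\{z_{k-1}=z\}$. Groups of zero mass are ignored.

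To *sample a group $G$ of priority $z$ at level $s$*, draw

$$
\big\lceil c_0d\Lambda\,\mathbb P(G)/(\alpha V(z,s))\big\rceil
$$

prompts from $P_X(\cdot\mid G)$ and run each with censoring time $\lfloor e^s\rfloor$. The precision of this sample is $V(z,s)$.

The algorithm builds rejected sets $R_k(\tau)$, indexed by triples $\tau\in\{0,\dots,J\}^3$, with $R_0(\tau)=\emptyset$. Let $\mathcal W_k$ consist of $\emptyset$, the sets $\{h\le e^i\}$ with $h\in\mathcal H$ and $0\le i\le J$, and the sets $R_{k'}(\tau)$ with $k'<k$.

---

**Algorithm 1.** If $J<1$, return $\hat L\equiv1$. Otherwise proceed as follows.

*Rounds $k=1,\dots,r-1$.*

1. **Screen.** For each $\tau=(j,y,t)$ and each group $G$ of priority $z$, sample $G$ at level $s=\min\{j,\,J+z-t\}$. Apply Lemma 5.1 with $\theta=e^{-y}$ and the tests $\mathbb I_W$ and $u_{h,i}\mathbb I_{W^c}$, for $W\in\mathcal W_k$, $h\in\mathcal H$ and $0\le i\le J$. Let $R_k(\tau)$ be the union of the rejected sets over the groups.

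2. **Reprioritize.** A *cell* is a kept set of this round, or its intersection with some $R_{k-1}(\tau')$. Let $z_k(x)$ be the largest integer $z\le J$ such that $z=z_{k-1}(x)$ or $x$ lies in a cell of mass at most $e^{-z}$.

*Round $r$.* For each $0\le j<J$ and each group $G$, take two independent samples at level $j+1$. Denote their precision by $v_{j,G}$.

3. **Fit.** The candidates for slab $j$ are
   $$u=u_{h,j}\,\mathbb I_{(R\cup W)^c}+\mathbb I_{A\cap W},$$
   where $h\in\mathcal H$, $W\in\mathcal W_r$, $R$ is $\mathcal X$ or some $R_{r-1}(\tau)$, and $A$ is empty or a kept set of any round. Write $\Gamma_j(u\mathbb I_G)=m-g$, where $m=\mathbb E[u\mathbb I_G]$ is known. Compute $g^+$ from the first sample, using $\varphi=\mathbb I_G\int_j^{j+u}\mathbb I\{T<e^w\}dw$. Let $\hat u_{j,G}=u\mathbb I_G$ maximize
   $$m-g^+-9\Lambda^2\sqrt{v_{j,G}\,m},$$
   or set $\hat u_{j,G}=0$ if the maximum is negative. Put $\hat f=\sum_{j,G}\hat u_{j,G}$.

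4. **Calibrate.** On each bin $D_{j,G}=\{x\in G:j<\hat f(x)\le j+1\}$, let
   $$g(\gamma)=\mathbb P\big(X\in D_{j,G},\ \log T<\hat f(X)-\gamma\big)/\alpha .$$
   Compute $g^+(\gamma)$ from the second sample. Choose the smallest $\gamma\in\{0,e^{-J},2e^{-J},\dots\}$ such that $g^+(\gamma)\le\mathbb P(D_{j,G})$ or $\gamma\ge j+1$. Return $\hat L=\exp((\hat f-\gamma)_+)$ on this bin, and $\hat L=1$ where $\hat f=0$.

---

All runs in a round are fixed before that round begins. Given the past, censoring is therefore conditionally independent of $T$, as in Davidov et al. (2026).

The term $\mathbb I_{A\cap W}$ in Step 3 handles misspecification. If the cells are small, the next round can examine them precisely. If a cell is unexpectedly large, it contains many safe prompts on which the comparator gains little. Adding those prompts to the prediction pays for the lost precision.

## 6 Discussion

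We have determined how the minimax cost of learning an LPB depends on the tail of the horizon and on the number of rounds. Static allocation has the optimal exponent at $a=1$. For heavier tails, adapting between rounds gives a polynomial saving.

The results have several limitations.

- We assume a known prompt distribution and a finite class. The algorithm enumerates the class, and its logarithmic factors are large. It establishes the statistical limit, and we report no experiments.
- The lower bounds use laws that are not geometric. They apply under the arbitrary within-run dependence allowed by Davidov et al. (2026). A smaller budget may suffice when generations are known to be independent given the prompt.
- Our protocol uses fresh runs and observes only safety labels. Resumed runs and informative transcripts are outside the model.
- The coverage guarantee is not pointwise in the prompt. Per-prompt accuracy is controlled on average through (1), when the class approximates the true quantile.

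An implementation based on a standard regression oracle, with the same exponents, is a natural next step.

## Appendix A: Proofs

### A.1 Proof of Lemma 5.1

Let $p=\alpha(1-\theta/2)$, $\kappa=\theta/32$ and $I_i=\mathbb I\{T_i<e^s\}$. Give each test two wealths $M_\varphi^R$ and $M_\varphi^A$, both initially $1$. Process the sample in order. Before reading observation $i$, define

$$
\pi_i(x)=\frac{\sum_\varphi M^A_\varphi\,\varphi(x)}{\sum_\varphi(M^R_\varphi+M^A_\varphi)\,\varphi(x)},\qquad 0/0:=0 .
$$

Then update

$$
M^R_\varphi\leftarrow M^R_\varphi\big[1+\kappa\,\varphi(X_i)\pi_i(X_i)(p-I_i)\big],
\qquad
M^A_\varphi\leftarrow M^A_\varphi\big[1-\kappa\,\varphi(X_i)(1-\pi_i(X_i))(p-I_i)\big].
$$

The choice of $\pi_i$ keeps the total wealth constant, so every wealth stays in $(0,2|\Phi|]$. Let $\pi=n^{-1}\sum_i\pi_i$. With a new uniform coordinate $U$, set $R=\{x\in G:U\le\pi(x)\}$ and $A=G\setminus R$.

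Fix one wealth and write it as $M_n=\prod_{i\le n}(1+y_i)$. Since $|y_i|\le1/2$, we have $(1+y_i)^{-1}\le1-y_i+2y_i^2$. Thus

$$
M_i^{-1}\exp\Big(\sum_{i'\le i}\mathbb E_{i'-1}[y_{i'}-2y_{i'}^2]\Big)
$$

is a nonnegative supermartingale, where $\mathbb E_{i-1}$ conditions on the earlier observations. By Markov's inequality and a union bound, with probability at least $1-\delta'$ every wealth satisfies

$$
\sum_{i\le n}\mathbb E_{i-1}[y_i-2y_i^2]\le\log(4|\Phi|^2/\delta').
$$

Here $y_i=\pm\kappa\psi_i(X_i)(p-I_i)$, with $\psi_i=\varphi\pi_i$ for the plus sign and $\psi_i=\varphi(1-\pi_i)$ for the minus sign. Also $y_i^2\le\kappa^2\psi_i(X_i)(p+I_i)$. Let $\psi=\mathbb I_G\,n^{-1}\sum_i\psi_i$, and put

$$
m=\mathbb E\psi,\qquad m'=(1-\theta/2)m,\qquad g=\mathbb E[\psi\,\mathbb I\{T<e^s\}]/\alpha .
$$

Dividing the preceding bound by $n\kappa\alpha/\mathbb P(G)$ and using (4) gives

$$
\pm(m'-g)\le2\kappa(m'+g)+\frac v{2\theta}.
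$$

If the left side is some $w\ge0$, then $m'+g\le2m+w$. Hence $w\le8\kappa m+v/\theta=\theta m/4+v/\theta$. The same bound is trivial if $w<0$.

Since $\nu_s(\psi)=(m'-g)+\theta m/2$, both claims follow after integrating out $U$. ∎

### A.2 Proof of Lemma 5.2

Let $N$ be the sample sum of $\varphi$, let $\bar N=\mathbb EN$, and let $\eta=\log(2|\Phi|/\delta')$. By Bernstein's inequality, with probability at least $1-\delta'$ we have $|N-\bar N|\le\sqrt{2\bar N\eta}+\eta$ for all $\varphi$. Now

$$
\big|\sqrt N-\sqrt{\bar N}\big|\le\min\Big\{|N-\bar N|/\sqrt{\bar N},\ \sqrt{|N-\bar N|}\Big\}.
$$

The first bound when $\bar N\ge\eta$, and the second otherwise, show that this is at most $3\sqrt\eta$. By (4), $|\sqrt{\hat g}-\sqrt g|\le\sqrt v$, which proves the lemma. ∎

### A.3 Proof of Theorem 4.1

Assume $J\ge1$. The case $J<1$ is treated in Step 5. Note that $J+2\le\Lambda$ and $\Lambda\ge3$.

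#### Step 1: Budget and the good event

Each round has at most $\Lambda$ groups and $\Lambda^7$ cells. A prompt of priority $z\ge1$ lies in a cell of mass at most $e^{-z}$ from some round. Hence a group of priority $z$ has mass at most $\Lambda^8e^{-z}$.

The censoring times of one sample therefore sum to at most

$$
c_0d\Lambda^9e^J/\alpha+e^J\le2c_0d\Lambda^9e^J/\alpha .
$$

There are at most $(r-1)\Lambda^4+2\Lambda^2\le\Lambda^5$ samples, so the total is at most $B$.

Every family to which Lemma 5.1 or 5.2 is applied has size at most $|\mathcal H|^2\Lambda^{13}e^\Lambda$. It is determined by earlier rounds or, in the calibration step, also by the independent fitting samples. For large $c_0$, condition (4) holds with $\delta'=\delta/\Lambda^5$. All conclusions of the two lemmas thus hold together with probability at least $1-\delta$. We work on this event.

A screen with $\tau=(j,y,t)$ has level $0\le s\le j$ and precision at most $e^{-t}$. Summing Lemma 5.1 over the groups and using (3), for all $h\in\mathcal H$ and $W\in\mathcal W_k$,

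$$
\Gamma_j\big(u_{h,j}\mathbb I_{R_k(\tau)\setminus W}\big)\le\theta\,\mathbb Eu_{h,j}+\Lambda e^{-t}/\theta . \tag{5}
$$

Likewise, each of its kept sets $A$ with level $s\ge1$ satisfies

$$
\Gamma_{s-1}(\mathbb I_{A\cap W})\ge\theta\,\mathbb P(A\cap W)/4-e^{-t}/\theta . \tag{6}
$$

#### Step 2: Coverage and the final round

Define the net gain

$$
N_{j,G}=\Gamma_j(\hat u_{j,G})-9\Lambda^2\sqrt{v_{j,G}\,\mathbb E\hat u_{j,G}} .
$$

We claim that every candidate $u$ for slab $j$ satisfies

$$
N_{j,G}\ge\Gamma_j(u\mathbb I_G)-10\Lambda^2\sqrt{v_{j,G}\,\mathbb E[u\mathbb I_G]}. \tag{7}
$$

Write $v=v_{j,G}$, and let $m,g,g^+$ refer to $u$. Since all the upper confidence bounds are valid, $N_{j,G}\ge\max\{0,\ m-g^+-9\Lambda^2\sqrt{vm}\}$. If $g>m$ or $v>m$, the right side of (7) is at most zero. Otherwise $g^+\le g+8\sqrt{vm}$, and (7) again follows.

On a bin $D=D_{j,G}$, the chosen shift gives either $g(\gamma)\le\mathbb P(D)$ or $\hat L=1$. In both cases $\mathbb P(X\in D,\ T<\hat L(X))\le\alpha\mathbb P(D)$. Outside the bins, $\hat L=1\le T$. This proves part (i).

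The gain lost by shifting on $D$ is

$$
\int_0^\gamma\mathbb E\big[\mathbb I_D\,\mathbb I\{\hat f>\gamma'\}Z_{\hat f-\gamma'}\big]d\gamma'
\le\int_0^\gamma\big(\mathbb P(D)-g(\gamma')\big)d\gamma' .
$$

If $\gamma>0$, minimality gives $g^+(\gamma-e^{-J})>\mathbb P(D)$. By Lemma 5.2 and monotonicity of $g$, it follows that $g(\gamma')\ge\mathbb P(D)-4\sqrt{v\,\mathbb P(D)}$ for all $\gamma'\le\gamma-e^{-J}$. The last grid step contributes at most $e^{-J}\mathbb P(D)\le\sqrt{v\,\mathbb P(D)}$, because $v\ge e^{-2J}$. The loss on $D$ is therefore at most $5\Lambda\sqrt{v\,\mathbb P(D)}$.

For $j\ge1$, every point of $D_{j,G}$ has $\sum_{i\ge j-1}\hat u_{i,G}\ge1$. Moreover, $v_{j,G}\le e\,v_{i,G}$ for $i\ge j-1$. Hence

$$
\sqrt{v_{j,G}\,\mathbb P(D_{j,G})}\le\sqrt e\sum_i\sqrt{v_{i,G}\,\mathbb E\hat u_{i,G}} .
$$

For $j=0$ we have $v_{0,G}\le e^{1-J}$. Summing over the bins, and using $5\sqrt e\le9$ and (3), we obtain

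$$
\Gamma(\hat L)\ge\sum_{j,G}N_{j,G}-9\Lambda^2e^{-J/2}. \tag{8}
$$

#### Step 3: Swaps and the masses of cells

Fix $a$ and $h$ as in part (ii), and let $a_*=(\sqrt5-1)/2$. If $r\ge2$, then $\beta_r(a_*)=2$, and $\|h\|_{a_*}\le\|h\|_a$ for $a\ge a_*$. The claim for $a_*$ then implies the claim for all larger $a$, after changing $c$. We may thus assume that $r=1$ or $a\le a_*$.

Set $\beta=\beta_r(a)$, $j_0=\lceil\log\|h\|_a\rceil\le\Lambda$ and $\xi_j=a(j-j_0)_+$. Then

$$
\mathbb Eu_{h,j}\le\mathbb P(h>e^j)\le e^{-\xi_j},\qquad\sum_{j\ge0}e^{-\xi_j}\le\Lambda+2/a .
$$

Define

$$
K=\frac{35\Lambda^4}a,\qquad
\omega=2+\log\frac{2000\Lambda^5}a,\qquad
\varepsilon_0=\exp\Big(-\frac{J-j_0-\omega-2}\beta\Big).
$$

A *swap* is a pair $(A,W)$, where $A$ is a kept set of some round $k$ with parameters $\theta,t$ and level $s\ge1$, and $W\in\mathcal W_k$. The swap replaces $u_{h,s-1}$ by $\mathbb I_A$ on $W$. Its *value* is

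$$
\sigma(A,W)=\frac\theta8\,\mathbb P(A\cap W)-\frac{201\Lambda^5e^{-t}}\theta-\Gamma_{s-1}(u_{h,s-1}\mathbb I_W).
$$

Let $\rho$ be the maximum of zero and all swap values. Define $\lambda$ and $\chi$ by

$$
\lambda=e^{-\chi}=\max\{\varepsilon_0,\ \rho/K\}.
$$

These quantities depend on the data and appear only in the analysis. By construction,

$$
\rho\le K\lambda,\qquad J\ge j_0+\beta\chi+\omega+2 . \tag{9}
$$

Call a pair of nonnegative integers $(j,y)$ *admissible* if $y+\xi_j\le\chi$, and associate with it $t=2y+\lceil\xi_j\rceil$. Since $\beta\ge\max\{2,1/a\}$, (9) gives $j\le J-2$ and $y\le t\le J$. So the algorithm screens this triple, and we write $R_k[j,y]=R_k(j,y,t)$. By (5),

$$
\Gamma_j\big(u_{h,j}\mathbb I_{R_k[j,y]\setminus W}\big)\le2\Lambda e^{-y-\xi_j}\qquad(W\in\mathcal W_k). \tag{10}
$$

For $k=0$ this is trivial, since the set is empty.

**Lemma A.1.** *Let $(j,y)$ be admissible. Let $A$ be one of its kept sets in round $k$, with level $s\ge1$, and put $i=s-1$. Let $\Delta$ be an integer in $[0,\xi_j-\xi_i]$. Define $E=A$ if $\Delta=0$, and $E=A\cap R_{k-1}[i,y+\Delta]$ otherwise. Then $z_k+\omega\ge\xi_i+\Delta+1$ on $E$.*

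*Proof.* The pair $(i,y+\Delta)$ is admissible. Take $W=R_{k-1}[i,y+\Delta]$ if $\Delta\ge1$, and $W=\{h\le e^i\}$ if $\Delta=0$. With $\theta=e^{-y}$, we have

$$
\Gamma_i(u_{h,i}\mathbb I_W)\le2\Lambda\theta e^{-\xi_i-\Delta}.
$$

In the first case this is (10) with the empty set removed. In the second case the left side is zero.

Next, $\sigma(A,W)\le K\lambda\le K\theta e^{-\xi_j}$ and $e^{-t}/\theta\le\theta e^{-\xi_j}$. Since $\xi_j\ge\xi_i+\Delta$, the definition of $\sigma$ gives

$$
\mathbb P(A\cap W)\le8\,(K+201\Lambda^5+2\Lambda)\,e^{-\xi_i-\Delta}.
$$

When $\Delta=0$, we also have $\mathbb P(A\setminus W)\le e^{-\xi_i}$. In both cases $\mathbb P(E)\le e^{\omega-2-\xi_i-\Delta}$. The set $E$ is a cell and $J\ge\xi_i+\Delta$, so the claim follows from the definition of $z_k$. ∎

#### Step 4: The Fibonacci induction

Put $b_y=\beta\chi-2y$. For an admissible pair $(j,y)$, we have $b_y\ge\beta(\chi-y)\ge\beta\xi_j$.

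**Lemma A.2.** *For $0\le k\le r-1$, every admissible $(j,y)$ and almost every $x\notin R_k[j,y]$,*

$$
z_k(x)+\omega\ge\min\Big\{\xi_j,\ \frac{S_kb_y-F_k\xi_j}{F_{k+1}}\Big\}.
$$

*Proof.* The claim is trivial if $k=0$ or $\xi_j=0$. Suppose that $k\ge1$, that $\xi_j>0$, and that the claim holds for $k-1$. Then $r\ge2$, so $a\le a_*$ and $(1/a-1)/a\ge1$. Since $F_{m+1}\ge F_m/a$, it follows that

$$
F_{m+2}-F_{m+1}=(1/a-1)F_{m+1}+F_m\ge2F_m .
$$

Summing over $1\le m\le k-1$ gives

$$
2S_{k-1}\le F_{k+1}. \tag{11}
$$

Let $z=z_{k-1}(x)$ and $t=2y+\lceil\xi_j\rceil$. The prompt $x$ was kept at level $s=\min\{j,J+z-t\}$. By (9),

$$
J+z-t\ge j_0+1+(b_y-\xi_j+z+\omega)\ge j_0+1. \tag{12}
$$

Also $j\ge j_0+1$. Hence $i=s-1$ satisfies $i\ge j_0$ and $\xi_i=a(i-j_0)$.

Let $\Delta$ be the largest integer in $[0,\xi_j-\xi_i]$ such that $\Delta=0$ or $x\in R_{k-1}[i,y+\Delta]$. Put $\Delta'=\Delta+1$. Lemma A.1 gives

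$$
z_k(x)+\omega\ge\xi_i+\Delta' . \tag{13}
$$

If $\xi_i+\Delta'\ge\xi_j$, we are done. Otherwise $(i,y+\Delta')$ is admissible, and $x\notin R_{k-1}[i,y+\Delta']$ by maximality of $\Delta$. Moreover $\xi_j-\xi_i>1\ge a$, which forces $s<j$. Thus $s=J+z-t$, and (12) becomes

$$
\xi_i/a\ge b_y-\xi_j+z+\omega . \tag{14}
$$

If $z+\omega\ge\xi_i$, then (14) gives $(1/a-1)\xi_i\ge(\beta-1)\xi_j$. This is impossible, because $\beta>1/a$ and $0\le\xi_i<\xi_j$. So $z+\omega<\xi_i$, and the induction hypothesis for $(i,y+\Delta')$ yields

$$
F_k(z+\omega)\ge S_{k-1}(b_y-2\Delta')-F_{k-1}\xi_i .
$$

Multiply (14) by $F_k$, substitute this bound, and use (11):

$$
S_kb_y-F_k\xi_j\le(F_k/a+F_{k-1})\,\xi_i+2S_{k-1}\Delta'\le F_{k+1}(\xi_i+\Delta').
$$

Together with (13), this completes the induction. ∎

#### Step 5: Comparison with $h$

Call slab $j$ *retained* if $\xi_j\le\chi$. For a retained slab, put $y=\lfloor\chi-\xi_j\rfloor$ and $Q_j=R_{r-1}[j,y]$, so that $e^{-y-\xi_j}\le e\lambda$. For every other slab, put $Q_j=\mathcal X$.

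Consider a retained slab. Both terms of the minimum in Lemma A.2, with $k=r-1$, are at least $\xi_j/a+\xi_j-b_y$. For the first term, this follows from $b_y\ge\xi_j/a$. For the second, by (2), the difference equals

$$
\frac{S_rb_y-(F_{r+1}+F_r)\xi_j}{F_r}
=\frac{S_r}{F_r}\Big(b_y-\Big(\frac1a+\frac1{S_r}\Big)\xi_j\Big)\ge0 .
$$

Combining this with $j\le j_0+\xi_j/a$ and (9), we obtain

$$
V(z_{r-1}(x),\,j+1)\le e^{-2y-\xi_j}\qquad\text{for almost every }x\notin Q_j. \tag{15}
$$

If $\rho>0$, choose a swap of value $\rho$ and denote it by $(A_j,W_j)$, where $j=s-1$ is its slab. For all other $j$, and for all $j$ if $\rho=0$, put $A_j=W_j=\emptyset$. Consider

$$
u_j=u_{h,j}\,\mathbb I_{(Q_j\cup W_j)^c}+\mathbb I_{A_j\cap W_j}.
$$

This is a candidate for $j<J$, and it vanishes for $j\ge J$. By additivity,

$$
\Gamma_j(u_j)=\Gamma_j(u_{h,j})-\Gamma_j(u_{h,j}\mathbb I_{Q_j\setminus W_j})
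+\big[\Gamma_j(\mathbb I_{A_j\cap W_j})-\Gamma_j(u_{h,j}\mathbb I_{W_j})\big].
$$

Apply (7) to $u_j$, and sum over slabs and groups. We split each penalty between the two summands of $u_j$ by subadditivity of the square root. We then apply Cauchy–Schwarz over the at most $\Lambda$ groups. There are three contributions.

*Retained slabs.* The set $W_j$ is empty or belongs to $\mathcal W_{r-1}$, so (10) gives $\Gamma_j(u_{h,j}\mathbb I_{Q_j\setminus W_j})\le2e\Lambda\lambda$. By (15), the penalty for the first summand of $u_j$ is at most

$$
10\Lambda^2\sqrt{\Lambda\,e^{-2y-\xi_j}e^{-\xi_j}}\le10e\Lambda^{5/2}\lambda .
$$

There are at most $\Lambda$ retained slabs, so together they cost at most $33\Lambda^4\lambda$.

*Other slabs.* The first summand of $u_j$ vanishes, and $\Gamma_j(u_{h,j}\mathbb I_{Q_j\setminus W_j})\le e^{-\xi_j}$. If $\chi\ge0$, these terms sum to at most $\lambda/(1-e^{-a})\le2\lambda/a$. If $\chi<0$, no slab is retained, and they sum to at most $\Lambda+2/a\le K\lambda$. In either case, the first two contributions cost at most $K\lambda$ in total.

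*The swap.* Priorities never decrease, so the final precision on $A_j$ at level $s$ is at most the swap's $e^{-t}$. With $m=\mathbb P(A_j\cap W_j)$, the penalty for the second summand is at most

$$
10\Lambda^{5/2}\sqrt{e^{-t}m}\le\theta m/8+200\Lambda^5e^{-t}/\theta .
$$

By (6), the bracketed term minus this penalty is at least $\sigma(A_j,W_j)=\rho$.

Adding the three contributions gives

$$
\sum_{j,G}N_{j,G}\ge\Gamma(h)-K\lambda+\rho\ge\Gamma(h)-K\varepsilon_0 .
$$

Since $e^{-J/2}\le\varepsilon_0$, (8) now gives $\Gamma(h)-\Gamma(\hat L)\le2K\varepsilon_0$.

The same bound holds when $J<1$. In that case $\varepsilon_0\ge1$, $\Gamma(\hat L)=0$ and $\Gamma(h)\le\Lambda+2/a$, while coverage is trivial.

Finally, the definitions of $J$, $j_0$ and $\omega$ give

$$
\varepsilon_0^\beta\le \frac{c'\Lambda^{19}}a\cdot\frac{\|h\|_a\,d}{\alpha B}
$$

for an absolute constant $c'\ge1$. Since $\beta\ge2$ and $\mathcal R=-\alpha\Gamma$, part (ii) follows. ∎

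### A.4 Proof of Theorem 4.2

**Part (i).** Take $(w,\eta)=(1,\varepsilon)$ if $a\ge1/2$, and $(w,\eta)=(\varepsilon,1/2)$ otherwise. Let $\ell=\lfloor\mu w^{-1/a}/2\rfloor\ge\mu w^{-1/a}/4$. Use $d$ prompts of mass $w/d$ each. Put any remaining mass on one prompt where $T=1$ and every predictor equals $1$.

For $\zeta\in\{\pm1\}^d$, let prompt $i$ have $T=\ell$ with probability $\alpha(1+\zeta_i\eta)$, and $T=2\ell$ otherwise. Its $\alpha$-quantile is $\ell$ if $\zeta_i=1$ and $2\ell$ if $\zeta_i=-1$. These quantile functions form $\mathcal H$, and each has $\|h\|_a\le\mu$.

Let $N_i$ count the runs on prompt $i$ with $C\ge\ell$. Only these runs carry information about $\zeta_i$. Each costs at least $\ell$ and contributes Kullback–Leibler divergence at most $11\alpha\eta^2$. By the chain rule, flipping $\zeta_i$ changes the law of the transcript by divergence at most $11\alpha\eta^2\,\mathbb E_\zeta N_i$.

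Suppose $B\le\ell d/(22\alpha\eta^2)$. Averaged over $i$ and a uniform $\zeta$, the divergence is then at most $1/2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$.

Therefore the rule that guesses $\zeta_i=1$ when $\hat L(i)\le\sqrt2\,\ell$ errs with average probability at least $1/4$. By (1), an error incurs conditional excess risk at least $\alpha\eta(\log2)/2$. The average excess risk is thus at least $\alpha\eta w(\log2)/8>\alpha\varepsilon/100$. This proves part (i).

**Part (ii).** If $\beta_r(a)=2$, the claim follows from part (i). So let $\beta=1/a+1/S_r$.

*Construction.* Define $x_k=1-S_{r-k}/S_r$ for $0\le k\le r+1$. Then $0=x_0\le\dots\le x_r=x_{r+1}=1$, and (2) gives

$$
x_k/a-x_{k-1}+x_{k+1}=\beta\qquad(1\le k\le r).
$$

For $k\le r$, set $w_k=2^{-\lfloor qx_k\rfloor}$ and $\ell_k=\lfloor\mu w_k^{-1/a}\rfloor$. Set $w_{r+1}=w_r/2=\varepsilon/2$ and $\ell_{r+1}=2\ell_r$. Then

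$$
\ell_k\,\frac{w_{k-1}}{w_{k+1}}\ge2^{-2-1/a}\,\mu\,\varepsilon^{-\beta}\qquad(1\le k\le r). \tag{16}
$$

The prompts are uniform on $n=\lfloor d/(q+1)\rfloor\ge d/(4q)$ blocks, each a copy of $\{0,1\}^{q+1}$. Each block has a hidden string $\zeta$. Within the block, let $E_k$ be the set of strings that agree with $\zeta$ in the first $\log_2(1/w_k)$ bits. Define $h(x)=\ell_k$, where $k$ is the largest index with $x\in E_k$.

Let $T=h(x)$ with probability $2\alpha$, and $T=\infty$ otherwise. Then $h$ is the conditional $\alpha$-quantile, and the conditional excess risk is $\alpha|\log\hat L(x)-\log h(x)|$.

Let $\mathcal H$ consist of these functions, over all choices of the hidden strings. Then $|\mathcal H|\le2^d$. Also $\|h\|_a\le\max_k\ell_kw_k^{1/a}\le\mu$, where the case $k=r+1$ uses $a\le1$.

*Coupling.* Suppose that $B<c_a\mu d\,\varepsilon^{-\beta}/(\alpha rq)$. Draw the hidden strings independently and uniformly. Give the $m$-th run of each round an independent *mark* with probability $2\alpha$. A marked run has $T=h(x)$, and an unmarked run has $T=\infty$.

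At least half of the blocks receive expected cost at most $2B/n$. Fix such a block. An unmarked run costs its full censoring time, and $1-2\alpha\ge1/2$. The censoring times in this block therefore have expected sum at most $4B/n$. By Markov's inequality,

$$
\mathbb P\big(\text{the censoring times in the block sum to more than }32B/n\big)\le1/8 . \tag{17}
$$

For $0\le k\le r+1$, define *world $k$* by replacing $h$ with $\min(h,\ell_k)$ in this block. All worlds share the hidden strings, the marks and the learner's randomness. World $r+1$ is the true one. World $k$ depends on this block's string only through the prefix that defines $E_k$.

Consider the list submitted in round $k$ of world $k-1$. Call a run in this list *long* if it lies in the block and has $C\ge\ell_k$. Put $n_k=32B/(n\ell_k)$, and define two events:

- $O_k$: the list contains more than $n_k$ long runs.
- $H_k$: it contains at most $n_k$ long runs, and some marked long run has its prompt in $E_{k+1}$.

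Condition on the list and on the prefix defining $E_{k-1}$. The remaining bits of $\zeta$ are still uniform, and the marks of round $k$ are independent. By (16), for small enough $c_a$,

$$
\mathbb P(H_k)\le2\alpha n_k\,\frac{w_{k+1}}{w_{k-1}}\le\frac1{8r}.
$$

We claim that if none of $O_1,H_1,\dots,O_k,H_k$ occurs, then worlds $k,\dots,r+1$ have the same transcript through round $k$. By induction, worlds $k-1,\dots,r+1$ submit the same list in round $k$. The outcomes in worlds $k,\dots,r+1$ can differ only on a marked long run in $E_{k+1}$, and there is none. This proves the claim.

If the first of these events to occur is some $O_k$, then the round-$k$ list is also the true one. The event in (17) then occurs. Consequently, with probability at least $1-1/8-r/(8r)=3/4$, none of the events occurs, and the true output equals the output in world $r$.

*The error.* Let $x^\circ$ be $\zeta$ with its last bit set to zero. Both $x^\circ$ and the output in world $r$ are determined without that bit. The bit decides whether $h(x^\circ)$ equals $\ell_r$ or $2\ell_r$.

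Hence the output in world $r$ has logarithmic error at least $(\log2)/2$ at $x^\circ$ with probability at least $1/2$. The true output has such an error with probability at least $1/4$.

The prompt $x^\circ$ has mass $\varepsilon/(2n)$. Summing over at least $n/2$ blocks, the average excess risk is at least $\alpha\varepsilon(\log2)/32>\alpha\varepsilon/100$. So the learner does not solve the problem. ∎

### A.5 Proof of Proposition 4.3

Use $n=\lfloor d/q\rfloor$ blocks of $2^q$ equally likely prompts, and let $\ell=\lfloor\mu\varepsilon^{-1/a}/2\rfloor$. A member of $\mathcal H$ selects one prompt in each block. It predicts $2\ell$ there and $1$ elsewhere. Thus $|\mathcal H|\le2^d$ and $\|h\|_a\le\mu$.

Each block has a uniformly chosen hidden prompt on which $T=\infty$. On all other prompts, a run is marked with probability $2\alpha$, and has $T=\ell$ if marked and $T=\infty$ otherwise. The best member of $\mathcal H$ selects the hidden prompts. Each wrong selection adds $2\alpha(\log2)\varepsilon/n$ to the risk.

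Suppose that $B<c_a\mu d\,\varepsilon^{-1-1/a}/(\alpha q)$. Fix a block with expected cost at most $2B/n$, and call its runs with $C\ge\ell$ long. Couple the true world with a null world in which this block has no hidden prompt. The two worlds agree until the first marked long run on the hidden prompt.

Let $n_1=32B/(n\ell)$. The null world is independent of the hidden prompt. Such a run therefore occurs among its first $n_1$ long runs with probability at most $2\alpha\varepsilon n_1\le1/8$, for small enough $c_a$. As in (17), the true world has more than $n_1$ long runs with probability at most $1/8$.

The two outputs thus agree with probability at least $3/4$. The null output selects the hidden prompt with probability $\varepsilon\le1/2$, so the true output misses it with probability at least $1/4$. Summing over at least $n/2$ blocks gives average excess risk at least $\alpha\varepsilon(\log2)/4>\alpha\varepsilon/100$. ∎
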